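# The Cost of Capping Fixed Rewards in Energy Communities at Import Peaks

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a community's import operating envelope (OE) binds, the two-part pricing of Alahmed, Cavraro, Bernstein, and Tong maximizes welfare by charging a price $\chi$ above the retail rate $\pi$ and returning the excess as a fixed reward. We determine how much of the value of community survives when this reward is capped at a fraction $\alpha<1$ of its level, while the operator may use any uniform nonlinear volumetric charge meeting the same axioms. We consider $N$ price-taking members with equal standalone OEs at an import peak, where the import OE binds and nobody exports at the optimum. We construct communities in which every such rule loses a factor arbitrarily close to
$$\Gamma=1+(N-1)\frac{(1-\alpha)(\chi-\pi)}{\pi+\alpha(\chi-\pi)}.$$
A block tariff matches this bound, member by member, if each member's retail-rate net demand is at least $1/(N-1)$ of its share of the envelope. Without this condition, the aggregate loss factor is at most $\Gamma+O(\log N)$ for fixed prices. Lastly, if marginal utilities are at most $\Lambda\pi$ with $\Lambda\ge2$, the worst-case loss factor of one-part pricing at import peaks is $\Theta(\Lambda\log(N\Lambda)/\log\Lambda)$.

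## I. Introduction and Background

Distribution system operators (DSOs) protect their networks with OEs, which limit the power exchanged at a revenue meter. When prosumers form an energy community behind one meter, the envelope becomes a shared resource. The community operator must allocate it through prices, break even, and leave every member at least as well off as under the DSO's net energy metering (NEM) tariff.

Without OEs, or with OEs at the members' meters only, a single volumetric price meets these requirements and maximizes welfare [2], [3]. With an OE at the community's meter, Alahmed, Cavraro, Bernstein, and Tong [1] achieve the same by adding a fixed reward. They argue that the reward is necessary because the congestion price alone leaves the operator with a profit.

That argument concerns linear charges. The axioms of [1] also admit nonlinear ones, which can return the profit through cheap initial blocks and sometimes reproduce the two-part outcome exactly (Proposition 1). This paper asks how far the reward can be reduced in general. The question matters wherever an operator may not, or prefers not to, pay members who neither consume nor export.

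Work on community pricing has concentrated on constructing mechanisms. In [4], the operator's profit is returned in proportion to net consumption, and the authors note that this may distort members' decisions. Dynamic prices for capacity limitation services are designed in [5], and uniform threshold prices for flexible demands in [6]. We know of no earlier bound on the value attainable under the axioms of [1] when rewards are limited.

A second line of work studies allocation with restricted transfers, going back to the comparison of prices and rationing in [7]. The equilibrium efficiency of cost-sharing methods is bounded in [8], [9]. Closest to our analysis is money burning. Hartline and Roughgarden [10] show that the worst-case loss factor is logarithmic in the number of agents when payments are destroyed, and linear when there are no payments. Ezra, Schoepflin, and Shaulker [11] extend the logarithmic bound to divisible goods by randomizing over individual quantity caps. Our Lemma 4 adapts their averaging over caps, and our logarithmic example adapts the idea behind the lower bound in [10]. Their results do not apply directly here, because the operator must return all excess revenue and must match each member's standalone surplus.

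We make three contributions, all for import peaks with equal standalone OEs. First, we prove a lower bound $\Gamma$ on the loss factor of every conforming rule with capped rewards, even if the operator has full information. Second, we give a block tariff that attains $\Gamma$ under a mild demand condition, and $\Gamma+O(\log N)$ without it. Thus, removing any fixed percentage of the reward in [1] lowers the guaranteed share of the community's value from one to $\Theta(1/N)$. Third, for bounded marginal utilities, we find the order of the loss of one-part pricing and the exact large-community tradeoff between reward and value.

We write $[x]^+:=\max\{x,0\}$, and sums over $i$ run over all members. In §II, we present the model. In §III, we define the block pricing policy. In §IV, we bound the value of community, and in §V we evaluate the bounds. We conclude in §VI. Proofs are in the appendix.

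## II. Energy Sharing with Capped Rewards: Model and Pricing Axioms

### A. Community Members and Benchmark

We use the model of [1] at a fixed realization of renewable generation. Each of $N\ge2$ members has generation $r_i$, a box $\mathcal D_i$ of consumption bundles, and an additive, strongly concave, non-decreasing, continuously differentiable utility $U_i$. Its utility of net consumption $z$ is
$$v_i(z):=\max\{U_i(\boldsymbol d):\boldsymbol d\in\mathcal D_i,\ \boldsymbol 1^\top\boldsymbol d-r_i=z\}.$$
This function is strictly concave, increasing, and Lipschitz on a compact interval. The *net demand* $y_i(p)$, which maximizes $v_i(z)-pz$, is continuous and non-increasing in $p$.

The DSO charges $\pi>0$ per unit imported and credits $\pi^-\in[0,\pi]$ per unit exported. The community's import OE is $Z>0$, and $e:=Z/N$ is each member's share. A standalone prosumer faces the same tariff and an import OE $\overline z\le e$, common to all members. As in [1], its problem is assumed feasible, and its optimal surplus is denoted by $S_i^{\rm NEM}$. We write
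$$b_i:=\min\{y_i(\pi),e\}.$$

### B. Axiomatic Community Pricing

Member $i$ pays $\tilde P(z)-A_i$, where $\tilde P$ is the volumetric charge and $A_i$ is a fixed reward. It takes this payment function as given and chooses a surplus-maximizing $z_i$.

**Definition 1** (Conforming rule). A pricing rule, together with its responses $z_i$, is *conforming* if $\sum_i z_i$ obeys the community's OEs and the four axioms of [1] hold:

1. *Uniform volumetric charge:* $\tilde P$ is the same for all members.
2. *Monotonicity and cost-causation:* $\tilde P$ is non-decreasing and $\tilde P(0)=0$.
3. *Individual rationality:* $\mathrm{VoC}_i:=v_i(z_i)-\tilde P(z_i)+A_i-S_i^{\rm NEM}\ge0$ for all $i$.
4. *Profit neutrality:* the members' payments sum to the DSO's bill for $\sum_i z_i$.

The *value of community* is $\mathrm{VoC}:=\sum_i\mathrm{VoC}_i$. For $A\ge0$, let $V(A)$ be its supremum over conforming rules with $A_i\le A$ for all $i$.

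These rules may be discontinuous or non-convex, may depend on all members' data, and may include personalized fixed fees $A_i<0$. *One-part* rules are those with every $A_i=0$.

### C. Import Peaks and Two-Part Pricing

**Definition 2** (Import peak). The community is at an *import peak* if $\sum_i y_i(\pi)>Z$ and the smallest solution $\chi>\pi$ of $\sum_i y_i(\chi)=Z$ satisfies $y_i(\chi)\ge0$ for all $i$.

For example, every import-congested period without solar output is an import peak. At an import peak, the mechanism of [1] charges
$$\chi z-A^*,\qquad A^*:=(\chi-\pi)e.$$
It is conforming and maximizes welfare [1, Lemma 2 and Theorem 1]. We denote its values by $\mathrm{VoC}_i^*$ and $\mathrm{VoC}^*$. The *loss factor* under the cap $A$ is $\mathrm{VoC}^*/V(A)$.

Some assumption on standalone OEs is needed for one-part rules to exist. Consider two identical members with nearly linear utility of slope $\theta>\pi$ and standalone OEs $Z$ and $0$. A one-part rule gives them equal surplus. Individual rationality then requires almost $(\theta-\pi)Z$ for each, which is twice what is available.

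## III. Block Pricing under a Reward Cap

We first note that the reward is not always needed.

**Proposition 1.** Suppose the mechanism of [1] charges every member $\pi^*z-A^*$, with $\pi^*>0$ and $A^*\ge0$. If no member's response lies in $[0,A^*/\pi^*)$, then a conforming one-part rule yields the same consumptions and payments.

*Proof:* See Appendix B. $\square$

The difficulty therefore comes from members who should be paid to import little. Under a cap $A$, a member who gives up its whole share $e$ can be compensated only by the avoided bill $\pi e$ and the reward $A$. The compensation per unit is at most
$$w:=\pi+A/e.$$

### A. Block Pricing Policy

**Block pricing policy.** Given $A\ge0$ and a price $p\ge w$, set $\rho:=w/p$. Let $a\ge0$ solve (1), and let $c\ge a$ be the smallest solution of (2):
$$\sum_i\min\{y_i(0),a\}=(1-\rho)Z,\tag{1}$$
$$\sum_i[\min\{y_i(p),c\}-a]^+=\rho Z.\tag{2}$$
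Every member receives the reward $A$ and faces the volumetric charge
$$\tilde P(z)=p[z-a]^++M[z-c]^+,$$
where $M$ exceeds all marginal utilities. We call $p$ *admissible* if (2) has a solution.

The free block $[0,a]$ returns the revenue that the reward cannot. The second block prices congestion, and the third acts as a ceiling. For $A=0$ the policy is one-part. Unlike the mechanism of [1], it uses individual net demands and not only aggregate generation.

### B. Member Response and Properties

**Lemma 1** (Response and conformity). At an import peak, every $p\in[w,\chi]$ is admissible. For every admissible $p$, the policy is conforming, $a\ge(1-\rho)e$, $c\ge e$, and
$$z_i=\min\{y_i(0),a\}+[\min\{y_i(p),c\}-a]^+,\qquad\sum_i z_i=Z.\tag{3}$$

*Proof:* See Appendix B. $\square$

The free block diverts capacity from the members who value it most. The next lemma limits the rationing that results.

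**Lemma 2** (Rationing bound). At an import peak with $A\le A^*$ and $p=\chi$, every member satisfies $y_i(\chi)-e\le\Gamma(c-e)$, where
$$\Gamma:=1+(N-1)\frac{\chi-w}{w}.\tag{4}$$

*Proof:* See Appendix B. $\square$

## IV. Value of Community

For $\lambda>1$, define the increasing function
$$h_N(\lambda):=\frac{\lambda-1}{\ln\lambda}\bigl(1+\ln(N\lambda)\bigr).$$

**Theorem 1** (Cost of capping the reward). Fix $N\ge2$, $\chi>\pi>0$, and $\alpha\in[0,1)$. Consider import peaks with these parameters and the cap $A=\alpha A^*$, so that $w=\pi+\alpha(\chi-\pi)$ in (4).

1. For every $\Gamma'<\Gamma$, some such community has $b_i=e$ for all $i$ and a loss factor of at least $\Gamma'$.
2. Suppose that
$$(N-1)(A+\pi b_i)\ge A+\pi e\quad\text{for all }i.\tag{5}$$
Then the block pricing policy with $p=\chi$ gives every member $\mathrm{VoC}_i\ge\mathrm{VoC}_i^*/\Gamma$.
3. In every such community, $\mathrm{VoC}^*\le\bigl(\Gamma+h_N(\chi/\pi)\bigr)V(A)$.

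*Proof:* See Appendix B. $\square$

Condition (5) holds for every cap if $b_i\ge e/(N-1)$ for all $i$. It also holds for all demands if $\alpha(N-2)(\chi-\pi)\ge\pi$. In both cases the worst-case loss factor is exactly $\Gamma$. In particular, when no member is nearly idle, one-part pricing has worst-case loss factor exactly
$$1+(N-1)\frac{\chi-\pi}{\pi}.$$

The example behind part 1 has one flexible member, $N-2$ members with small but urgent needs beyond their shares, and one member with a large and still more urgent need. The cap lets the operator buy only a fraction $w/\chi$ of the flexible member's share. A uniform charge cannot serve the large need without first serving all the small ones, and these absorb nearly everything that was bought.

In this example, a larger reward to one member would suffice. The next result shows that targeting rewards does not remove the linear loss in general.

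**Corollary 1** (Capping the total reward). Fix $\chi>\pi>0$, $\alpha\in[0,1)$, and $N\ge2/(1-\alpha)$. At some import peak with these parameters, every conforming rule with $\sum_i[A_i]^+\le\alpha NA^*$ satisfies
$$\frac{\mathrm{VoC}^*}{\mathrm{VoC}}\ge1+\left\lfloor\frac{(1-\alpha)N}{2}\right\rfloor\frac{(1-\alpha)(\chi-\pi)}{2\chi}.$$

*Proof:* See Appendix B. $\square$

These examples use loads valued far above the clearing price. With bounded marginal utilities, the value declines more gradually as the reward is cut.

**Theorem 2** (Bounded marginal utilities). Fix $N\ge2$, $\Lambda>1$, and $\gamma\in[0,1]$. Let $R$ be the infimum of $V(A)/\mathrm{VoC}^*$ over import peaks with $\mathrm{VoC}^*>0$ and all marginal utilities at most $\Lambda\pi$, under the cap $A=\gamma(\Lambda-1)\pi e$.

1. $R\ge\max\{\gamma,\ 1/(\Lambda+h_N(\Lambda))\}$.
2. If $s:=\ln(\Lambda+1)/\ln(N+1)<1$, then
$$R\le\gamma+\frac{s}{1-s}\left(\gamma+\frac{2}{\Lambda-1}\right).$$
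3. If $\gamma=0$, then $R\le1/\Lambda$.

Consequently, $R\to\gamma$ as $N\to\infty$. For $\gamma=0$, we have $1/R=\Theta(\Lambda\ln(N\Lambda)/\ln\Lambda)$, uniformly over $N\ge2$ and $\Lambda\ge2$.

*Proof:* See Appendix B. $\square$

Thus, even with bounded marginal utilities, one-part pricing guarantees a vanishing share of the value of a large community.

## V. Numerical Study

We evaluate (4) at parameters taken from the study in [1]: $N=20$, $Z=54$ kW, and an on-peak retail rate of 0.40 dollars per kWh. We set $\chi=0.70$, a level exceeded in some hours of that study. The entries of Table I are worst-case values and not estimates for those households.

**Table I.** Worst-case value of community under a reward cap.

| Reward retained, $\alpha$ | 0 | 0.25 | 0.50 | 0.75 | 0.90 | 1 |
|---|---|---|---|---|---|---|
| Loss factor $\Gamma$ | 15.25 | 10.00 | 6.18 | 3.28 | 1.85 | 1 |
| Guaranteed share of $\mathrm{VoC}^*$ | 6.6% | 10.0% | 16.2% | 30.5% | 54.0% | 100% |

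Condition (5) is automatic for $\alpha\ge0.075$. For $\alpha=0$, it holds if every member demands at least 0.15 kW at the retail rate; without it, the loss factor is at most 21.4. Withholding only a tenth of the reward can already cost almost half of the community's value.

## VI. Conclusion

At import peaks with equal standalone OEs, the fixed reward of [1] cannot be reduced without a worst-case loss, however the volumetric charge is redesigned. The best possible loss factor is $\Gamma$ under condition (5), and is within an additive logarithmic term of $\Gamma$ otherwise. A tariff with a free block, a priced block, and a ceiling suffices for these guarantees.

For regulators, this means that limits on lump-sum credits affect how well a shared envelope can be used, in addition to how the benefits are divided.

Some questions remain. Our lower bounds are instances of the model in [1] and so limit any general mechanism, but our matching guarantees exclude periods in which some members export. The exact factor without (5), and the best guarantee for an operator who observes only aggregate generation, are also open.

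## Appendix A: Preliminaries

Two reductions are used when proving guarantees.

First, we restrict each $v_i$ to $z\ge0$. Nobody exports at the optimum or in the benchmark, because $y_i(\pi)\ge y_i(\chi)\ge0$. Nobody exports under block pricing either, because $v_i$ is increasing and $\tilde P$ vanishes on $z\le0$. The restriction leaves $y_i(p)$ unchanged for $p\le\chi$ and ensures $y_i(p)\ge0$ for all $p$. By benchmark feasibility, the left endpoint of each domain is at most $e$.

Second, we take $\overline z=e$. Raising $\overline z$ to $e$ raises each benchmark and changes neither $\chi$ nor $A^*$. Undoing this adds the same non-negative amount to $\mathrm{VoC}_i$ and $\mathrm{VoC}_i^*$, which preserves conformity and our guarantees.

Hence $S_i^{\rm NEM}=v_i(b_i)-\pi b_i$. For $p\ge\pi$, define
$$G_i(p):=v_i(y_i(p))-p\,y_i(p)+(p-\pi)e-S_i^{\rm NEM},$$
$$H_i(p):=G_i(p)-(p-\pi)(e-b_i),\qquad I:=\sum_i(e-b_i).$$
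Then $G_i(\chi)=\mathrm{VoC}_i^*$, and $H_i(p)\ge0$ by optimality of $y_i(p)$. Comparing $y_i(p)$ with $y_i(\chi)$ at price $p$, and using $\sum_i y_i(\chi)=Ne$, gives
$$\mathrm{VoC}^*\le\sum_iG_i(p)=\sum_iH_i(p)+(p-\pi)I.\tag{6}$$

## Appendix B: Proofs and Additional Theoretical Results

### A. Proof of Proposition 1

Choose $\eta>0$ such that no response lies in $(-\eta,0)$. Set $\tilde P(z)=\pi^*z-A^*$ for $z\le-\eta$, and $\tilde P(z)=[\pi^*z-A^*]^+$ otherwise. This function is non-decreasing and vanishes at zero. It is never below the two-part payment and equals it at every response. The responses therefore remain optimal, with the same payments. $\square$

### B. Proof of Lemma 1

The left side of (1) increases continuously and strictly from zero until it reaches $\sum_i y_i(0)\ge Z$. Thus $a$ exists, is unique, and is continuous in $p$. That side is at most $Na$, so $a\ge(1-\rho)e$.

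By continuity in $c$, the price $p$ is admissible exactly when
$$D(p):=\sum_i[y_i(p)-a]^+-\rho Z\ge0.\tag{7}$$
This holds for $p\le\chi$, because $\sum_i y_i(p)\ge Z$ and $\sum_i\min\{y_i(p),a\}\le(1-\rho)Z$.

By (1) and (2), the numbers $z_i$ in (3) sum to $Z$. Each is at most $c$, so $c\ge e$. Each $z_i$ equals $\min\{y_i(p),c\}$ if $y_i(p)\ge a$, and $\min\{y_i(0),a\}$ otherwise. It is therefore feasible and maximizes the strictly concave function $v_i-\tilde P$.

Axioms 1 and 2 are immediate. Payments sum to $p\rho Z-NA=\pi Z$, which gives Axiom 4. Since $pa+A\ge(p-\pi)e$,
$$\tilde P(z)-A\le\max\{-A,\ pz-(p-\pi)e\},\qquad0\le z\le c.\tag{8}$$
On $[0,e]$, both terms on the right are at most $\pi z$. Each member can thus obtain at least its benchmark surplus by choosing $b_i$, which gives Axiom 3. $\square$

### C. Proof of Lemma 2

Let $\kappa:=(1-\rho)/\rho=(\chi-w)/w$. Let $\mathcal L:=\{i:y_i(\chi)<a\}$, $k:=|\mathcal L|$, and $X:=\sum_{i\in\mathcal L}z_i$. The $z_i$ and the $y_i(\chi)$ both sum to $Z$, so
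$$\sum_i[y_i(\chi)-c]^+=\sum_{i\in\mathcal L}(z_i-y_i(\chi))\le X.$$
It suffices to show $X\le(N-1)\kappa(c-e)$, which is trivial if $k=0$.

Suppose $k\ge1$. Members in $\mathcal L$ have $z_i\le a$, and the others have $a\le z_i\le c$. Hence
$$(1-\rho)Z=X+(N-k)a\ge NX/k,$$
$$\rho Z\le(N-k)(c-a),$$
$$N(c-e)=\sum_i(c-z_i)\ge k(c-a).$$
Applying these in order yields
$$X\le\frac kN\kappa\rho Z\le\frac kN\kappa(N-k)(c-a)\le\kappa(N-k)(c-e).\qquad\square$$

### D. Lemma 3 and Its Proof

**Lemma 3** (Member gains). Consider block pricing at an admissible $p$, and write $y=y_i(p)$. If $y\le e$ and $p>\pi$, then
$$\mathrm{VoC}_i\ge\frac{A+\pi b_i}{(p-\pi)e+\pi b_i}G_i(p),\qquad\mathrm{VoC}_i\ge\rho H_i(p).\tag{9}$$
If $y>e$, then $H_i(p)=G_i(p)$ and
$$\mathrm{VoC}_i\ge\int_p^\infty\min\{[y_i(q)-e]^+,c-e\}\,dq\ge\min\left\{1,\frac{c-e}{y-e}\right\}G_i(p).\tag{10}$$

*Proof.* Suppose $y\le e$. For $\lambda\in[0,1]$ and $\xi\in\{e,b_i\}$, set
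$$z=\lambda y+(1-\lambda)b_i,\qquad m=\lambda(py-(p-\pi)\xi)+(1-\lambda)\pi b_i.$$
Since $\xi\le e$ and $b_i\le e$, we have $pz-(p-\pi)e\le m$. Since $y\ge0$, we also have $-A\le m$ whenever
$$\lambda\bigl((p-\pi)\xi+\pi b_i\bigr)\le A+\pi b_i.\tag{11}$$
Under (11), choosing $z$ costs at most $m$, by (8). Concavity of $v_i$ then gives
$$\mathrm{VoC}_i\ge\lambda\bigl(G_i(p)-(p-\pi)(e-\xi)\bigr).$$

For $\xi=e$, take equality in (11). The resulting $\lambda$ is at most one because $p\ge w$. For $\xi=b_i$, take $\lambda=\rho$, which satisfies (11) because $wb_i\le A+\pi b_i$. This proves (9).

If $y>e$, then $b_i=e$. By (8), choosing $z=\min\{y,c\}$ gains at least
$$\psi(z):=\int_e^z(v_i'(x)-p)\,dx.$$
Exchanging the order of integration identifies $\psi(z)$ with the integral in (10). The last inequality holds because $\psi$ is concave, $\psi(e)=0$, and $\psi(y)=G_i(p)$. $\square$

### E. Lemma 4 and Its Proof

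**Lemma 4** (Value of idle capacity). Let $P>\pi$. If every $p\in[\pi,P]$ is admissible for $A=0$, then $(P-\pi)I\le h_N(P/\pi)V(0)$.

*Proof.* Assume $I>0$, and define
$$F(q,t):=\sum_i\min\{[y_i(q)-e]^+,t\},\qquad x(q):=\pi I/q.$$
The function $F$ is continuous, is concave and non-decreasing in $t$, and vanishes at $t=0$. Let $c_p$ be the ceiling at price $p$. Summing (10), and using individual rationality for the remaining members, gives
$$V(0)\ge\int_p^PF(q,c_p-e)\,dq.\tag{12}$$

For $m_i=\min\{y_i(p),c_p\}$, we have $\min\{m_i,e\}\le b_i$. Since $a\ge(1-\rho)e\ge(1-\rho)b_i$,
$$[m_i-a]^+\le[m_i-e]^++[b_i-a]^+\le[m_i-e]^++\rho b_i.$$
Summing and using (2) gives $F(p,c_p-e)\ge\rho I=x(p)$.

Let $\tau(p)$ be the smallest $t$ with $F(p,t)\ge x(p)$. This function is measurable because its sublevel sets are closed, and it satisfies
$$x(p)/N\le\tau(p)\le\min\{x(p),c_p-e\}.$$
In particular, $\tau(p)\in[t_0,I]$, where $t_0:=\pi I/(NP)$.

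Fix $t\in[t_0,I]$ and let $E_t:=\{q\in[\pi,P]:\tau(q)\ge t\}$. Apply (12) with $p\in E_t$ tending to $\inf E_t$, and then use concavity:
$$V(0)\ge\int_{E_t}F(q,t)\,dq\ge t\int_{E_t}\frac{x(q)}{\tau(q)}\,dq.$$
This also holds when $E_t$ is empty. Integrate the inequality against $dt/t$ over $[t_0,I]$, and add the inequality at $t=t_0$. The result is
$$V(0)\bigl(1+\ln(NP/\pi)\bigr)\ge\int_\pi^Px(q)\,dq=\pi I\ln(P/\pi).$$
Rearranging proves the claim. $\square$

### F. Lemma 5 and Its Proof

**Lemma 5** (Worst-case community). Fix $\chi>\pi>0$, $1\le k<N$, and $\rho\in(0,1)$. There are import peaks indexed by small $\epsilon>0$, with clearing price $\chi$, $b_i=e=1$, and a set $\mathcal F$ of $k$ members, that have the following property. Uniformly over conforming rules with
$$\sum_{i\in\mathcal F}A_i\le k(\rho\chi-\pi),\qquad\sum_iA_i\le NA^*,$$
we have
$$\frac{\mathrm{VoC}}{\mathrm{VoC}^*}\le\left(1+(N-k)\frac{1-\rho}{\rho}\right)^{-1}+O(\epsilon).$$

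*Proof.* Take $r_i=0$, $\overline z=1$, $Z=N$, and one device per member. Set
$$\sigma:=1+\frac{k\rho}{N-k},\qquad u:=\sigma+k(1-\rho-\epsilon).$$
The members are as follows.

| Type | Number | Domain | Utility |
|---|---|---|---|
| Flexible ($\mathcal F$) | $k$ | $[0,1]$ | $\chi z-\epsilon(z-\epsilon)^2/2$ |
| Small | $N-k-1$ | $[0,\sigma]$ | $z/\epsilon-z^2/2$ |
| Large | $1$ | $[0,u]$ | $z/\epsilon^2-z^2/2$ |

For small $\epsilon$, these utilities are increasing and strongly concave, and all $b_i=1$. At price $\chi$, the three types demand $\epsilon$, $\sigma$, and $u$, which total $N$ over all members. Flexible demand is strictly decreasing there, so $\chi$ is the unique clearing price.

Fix a rule as in the statement. Its volumetric payments are non-negative. By profit neutrality, they sum to at most $\pi N+NA^*=N\chi$.

For a flexible member, individual rationality gives $\chi z_i+A_i\ge\chi-\pi-\epsilon/2$. Therefore,
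$$\sum_{i\in\mathcal F}z_i\ge k(1-\rho)-O(\epsilon).\tag{13}$$

Let $z_L$ be the large member's response, and suppose $z_L>\sigma$. Monotonicity gives $\tilde P(\sigma)\le\tilde P(z_L)\le N\chi$. Each small member $j$ could choose $\sigma$, so $v_j(\sigma)-v_j(z_j)\le N\chi$, and hence $z_j\ge\sigma-O(\epsilon)$. The import OE and (13) now imply
$$z_L\le N-(N-k-1)\sigma-k(1-\rho)+O(\epsilon)=\sigma+O(\epsilon).$$
Thus $z_L\le\sigma+O(\epsilon)$ in every case.

By profit neutrality, $\mathrm{VoC}=\sum_i\bigl(v_i(z_i)-\pi z_i-S_i^{\rm NEM}\bigr)$. It follows that
$$\mathrm{VoC}\le\frac{\sigma-1}{\epsilon^2}+O(1/\epsilon),\qquad\mathrm{VoC}^*=\frac{\sigma-1+k(1-\rho)}{\epsilon^2}+O(1/\epsilon).$$
Dividing proves the claim. None of the implied constants depends on the rule. $\square$

### G. Proof of Theorem 1

*Part 1.* Apply Lemma 5 with $k=1$ and $\rho=w/\chi$, for which $\rho\chi-\pi=A$.

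*Part 2.* If $y_i(\chi)>e$, the claim follows from (10) and Lemma 2. Otherwise, the reciprocal of the first coefficient in (9) is
$$1+\frac{(\chi-w)e}{A+\pi b_i}.$$
This is at most $\Gamma$ by (5), because $A+\pi e=we$.

*Part 3.* At $p=\chi$ we have $\rho\ge1/\Gamma$. The second inequality in (9), together with (10) and Lemma 2, gives $\sum_iH_i(\chi)\le\Gamma V(A)$. Lemmas 1 and 4 give $(\chi-\pi)I\le h_N(\chi/\pi)V(0)$. Substitute both bounds into (6) and use $V(0)\le V(A)$. $\square$

### H. Proof of Corollary 1

Apply Lemma 5 with
$$k=\left\lceil\frac{(1+\alpha)N}{2}\right\rceil,\qquad\rho=\frac{\pi+\alpha N(\chi-\pi)/k}{\chi}.$$
The cap on total rewards implies both reward conditions of that lemma. Moreover, $N-k=\lfloor(1-\alpha)N/2\rfloor\ge1$ and
$$\frac{1-\rho}{\rho}>1-\rho\ge\frac{(1-\alpha)(\chi-\pi)}{2\chi}.$$
Taking $\epsilon$ small enough completes the proof. $\square$

### I. Proof of Theorem 2

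*Part 1.* If $A\ge A^*$, use the mechanism of [1]. Otherwise $w<\chi$, and $D(\chi)\ge0$ in (7).

At price $\Lambda\pi$, every member demands the left endpoint of its domain, which is at most $e$. Hence $\chi\le\Lambda\pi$. Since $a\ge(1-\rho)e$, we also have $D(\Lambda\pi)\le0$. Let $P$ be the smallest zero of $D$ in $[\chi,\Lambda\pi]$. Every price in $[w,P]$ is admissible, and at $P$ the ceiling satisfies $c\ge y_i(P)$ for all $i$.

By Lemma 3, each member then obtains at least the fraction $A/((P-\pi)e)\ge\gamma$ of $G_i(P)$. With (6), this gives $V(A)\ge\gamma\mathrm{VoC}^*$.

Now repeat the construction with $A=0$. Lemma 3 gives $\sum_iH_i(P)\le(P/\pi)V(0)$. Lemma 4, inequality (6), and $P/\pi\le\Lambda$ yield
$$\mathrm{VoC}^*\le(\Lambda+h_N(\Lambda))V(0).$$

*Part 2.* Let $\beta:=s/(1-s)$, $t_k:=(\Lambda+1)\pi k^{-s}$, and $\theta_k:=t_k-\pi$. Then $\theta_1=\Lambda\pi$ and $\theta_{N+1}=0$. Take $r_k=0$, $\overline z=e$, and
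$$v_k(z)=\theta_kz-\epsilon z^2/2\quad\text{on }[0,2Z],\qquad k=1,\dots,N.$$
For small $\epsilon$, this is an import peak with $\chi=\theta_1-\epsilon Z$.

Fix a conforming rule with $A_k\le A$, and put $Q(z):=\tilde P(z)+\epsilon z^2/2$. Neither of members $k$ and $k+1$ prefers the other's response. Hence
$$\Delta_k:=z_k-z_{k+1}\ge0,\qquad Q(z_k)-Q(z_{k+1})\ge\theta_{k+1}\Delta_k.$$
Both inequalities also hold for $k=N$ with $z_{N+1}:=0$. Let $X:=\sum_kz_k=\sum_kk\Delta_k\le Z$. Summation by parts and profit neutrality give
$$\sum_kk\theta_{k+1}\Delta_k\le\sum_kQ(z_k)\le\pi X+NA+O(\epsilon).\tag{14}$$

The inequality $1-s/j\le(1+1/j)^{-s}$ is equivalent to
$$(1-s)j^{-s}\le j(j+1)^{-s}-(j-1)j^{-s}.$$
Summing over $j\le k$ gives $\sum_{j\le k}t_j\le(1+\beta)kt_{k+1}$. With (14),
$$\sum_kt_kz_k=\sum_k\Delta_k\sum_{j\le k}t_j\le(1+\beta)(2\pi X+NA)+O(\epsilon).$$
The rule's welfare $W=\sum_kv_k(z_k)-\pi X$ therefore satisfies
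$$W\le\sum_kt_kz_k-2\pi X\le2\beta\pi Z+(1+\beta)NA+O(\epsilon).$$

The optimal welfare is $W^*=(\Lambda-1)\pi Z-O(\epsilon)$. For small $\epsilon$, the total benchmark surplus $B$ satisfies $0\le B<W^*$. Since $W\le W^*$,
$$\frac{\mathrm{VoC}}{\mathrm{VoC}^*}=\frac{W-B}{W^*-B}\le\frac W{W^*}\le\frac{2\beta}{\Lambda-1}+(1+\beta)\gamma+O(\epsilon).$$
Let $\epsilon\to0$.

*Part 3.* Use the same utility form, with $\theta_1=\Lambda\pi$ and $\theta_k=\theta\in(\pi,\Lambda\pi)$ for $k\ge2$. With $A_k\le0$, individual rationality forces $z_k\ge(1-\pi/\theta)e-O(\epsilon)$ for $k\ge2$. Thus $z_1-e\le(N-1)e\pi/\theta+O(\epsilon)$. Moreover,
$$\mathrm{VoC}\le(\theta_1-\theta)(z_1-e)+O(\epsilon),\qquad\mathrm{VoC}^*=(\theta_1-\theta)(N-1)e+O(\epsilon).$$
Letting $\epsilon\to0$ and then $\theta\to\Lambda\pi$ gives $R\le1/\Lambda$.

*Consequences.* The limit $R\to\gamma$ follows from parts 1 and 2. For $\gamma=0$, the three parts give
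$$\max\left\{\Lambda,\ \frac{\Lambda-1}{2}\left(\frac{\ln(N+1)}{\ln(\Lambda+1)}-1\right)\right\}\le\frac1R\le\Lambda+h_N(\Lambda).$$
For $N\ge2$ and $\Lambda\ge2$, both sides are within absolute constant factors of $\Lambda(1+\ln N/\ln\Lambda)$. $\square$
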